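# Nearly Linear Scaling Algorithms for Gross Substitutes Systems and M-convex Functions in Real Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Minimizing a general convex function of $n$ real variables from function values takes a nearly quadratic number of evaluations. We show that a nearly linear number suffices under M-convexity. Let the function be continuous on an unknown bounded base polyhedron of diameter at most $L$, and let a point with slack at least $r>0$ in all its inequalities be given. A randomized algorithm reaches relative accuracy $\varepsilon$ with $O(nJ\log^7(n+J))$ exact evaluations, where $J=\lceil\log_2(L/(\varepsilon r))\rceil$. No smoothness is needed, and for $\varepsilon\le1/n$ the bound is optimal up to the factor $\log^7(n+J)$. The method also inverts translation-invariant gross substitutes systems that have no objective function. In particular, given a bound on the solution, it solves linear systems with a possibly nonsymmetric inverse M-matrix in a nearly linear number of arithmetic operations per bit of accuracy.

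***key words:*** *M-convex function, gross substitutes, proximity theorem, scaling algorithm, oracle complexity.*

## 1. Introduction

M-convexity describes the cost functions for which commodities behave as substitutes [6], [16]. It arises in network flows, resource allocation and mathematical economics. Let $V$ be a set of $n\ge2$ elements. A convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ is *M-convex* [17] if it satisfies

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$, there is $v\in\operatorname{supp}^-(x-y)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v)).$$

Here $\chi$ denotes a characteristic vector, and $\operatorname{supp}^{\pm}$ are the sets of positive and negative coordinates. In integer variables one takes $\alpha=1$.

Moriguchi, Murota and Shioura [14] introduced scaling into M-convex minimization on the integer lattice. They proved a proximity theorem and obtained $O(n^3)$ evaluations per scaling phase for functions that remain M-convex on coarser lattices. Shioura [20] and Tamura [21] removed this restriction.

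In real variables the obstacle met in [14] is present at every scale, since an M-convex function may fail to be M-convex on every grid (Example 2.1). Oki and Shioura [18] proved finite termination of a descent method for polyhedral M-convex functions. The best oracle bound we know in the literature for real variables is the nearly quadratic bound of Lee, Sidford and Vempala [13], which holds for all convex functions. In that generality it is essentially optimal, by Vempala [22] for randomized algorithms with a membership oracle and by Kerger [12] for deterministic algorithms with function values.

The objective of this paper is to determine how much substitutability saves. We obtain the following results, all by randomized algorithms in exact arithmetic.

1. An M-convex function that is continuous on a bounded base polyhedron can be minimized, from an interior point, with a nearly linear number of evaluations per bit of accuracy (Theorem 4.7). The domain need not be known, so this includes linear optimization over a base polyhedron given by a membership oracle. Section 5 gives a nearly matching lower bound and shows that the interior point is needed.
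2. The same holds for a translation-invariant gross substitutes system on a box, given by its inverse map. This map need not be a gradient. Without constraints, polylogarithmically many parallel rounds per bit suffice (Theorem 4.2).
3. A system $Ax=b$, where $A^{-1}$ is an M-matrix and a bound on the solution is given, can be solved in about $n^2\log^3n$ operations per bit (Corollary 4.3). Nearly linear time was obtained for symmetric matrices in [10], [11], by recovering a preconditioner.

The main tool is a block version of the proximity theorem of [14]. If the variables are split into a cheap half and an expensive half at some point, the halves can be solved *independently*, even though they interact. The error is governed by one number, the excess quantity placed on the expensive half. Online learning makes this number small without ever observing it.

The proof of the block theorem develops the exchange arguments of [14], [19]. Recursive splitting goes back to the decomposition algorithms of Fujishige [4] and Groenevelt [7] for separable objectives. We also use multiplicative weights [2], [3], the isolation argument of [15], and the idea in [13] of recovering a separating hyperplane from perturbed line searches.

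## 2. Exchange Systems

Write $x(X)=\sum_{v\in X}x(v)$. Let $\rho:2^V\to\mathbf R$ be submodular with $\rho(\emptyset)=0$, and let
$$B=\{x\in\mathbf R^V\mid x(V)=\rho(V),\ x(X)\le\rho(X)\ (X\subseteq V)\}$$
be its base polyhedron [5]. The *slack* $\sigma_x(X)=\rho(X)-x(X)$ is submodular in $X$. A set $X$ *splits* $M$ if $\emptyset\ne X\cap M\ne M$. The *margin* of $x$ on $M$ is the least slack of a set that splits $M$. A point of $B$ is *$r$-interior* if its margin on $V$ is at least $r$.

An *exchange system* on $B$ assigns to each $x\in B$ a set of pairs of distinct elements, written $u\to_xv$ and read "at $x$ it pays to transfer from $u$ to $v$". A point $x\in B\cap[a,b]$ is *stable in the box* $[a,b]$ if there is no pair $u\to_xv$ with $x(u)>a(u)$ and $x(v)<b(v)$. Infinite bounds are allowed. We require:

**(E1)** For $x,y\in B$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ satisfies $u\to_xv$ or $v\to_yu$.

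**(E2)** Every box that meets $B$ has a stable point.

**Example 2.1** (M-convex functions)**:** Let $f$ be M-convex, continuous and strictly convex on $\operatorname{dom}f=B$. Put $u\to_xv$ if small steps from $x$ along $\chi_v-\chi_u$ decrease $f$. Then (M-EXC) and strict convexity give (E1), and the minimizer in a box is stable. Strictness will be removed in Theorem 4.7.

The energy of an electrical network, as a function of the injected currents, is M-convex. For a cycle of four unit resistors, the three pairings of the nodes have total effective resistance $3/2$, $3/2$ and $2$. This violates the criterion in [14, Example 2.2], so the restriction to $\alpha\mathbf Z^V$ is not M-convex for any $\alpha>0$.

**Example 2.2** (Gross substitutes systems)**:** Let $D$ map $\mathbf R^V$ into a hyperplane $\{x\mid x(V)=\beta\}$. We call $D$ a *gross substitutes system* if

- $D(p+t\chi_V)=D(p)$ for all $t\in\mathbf R$, and
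- $D(p)(v)$ is nonincreasing in $p(u)$ whenever $u\neq v$.

Let $B$ be the intersection of the hyperplane with a bounded box. Suppose that $D$ has a continuous inverse $P$ on $B$: for $x\in B$, we have $D(p)=x$ if and only if $p-P(x)$ is a constant vector. See [1] for related invertibility conditions. Put $u\to_xv$ if $P_u(x)>P_v(x)$ and small steps along $\chi_v-\chi_u$ stay in $B$.

To prove (E1), let
$$d=P(x)-P(y),\qquad Y=\{v\mid d(v)<d(u)\},\qquad p=P(y)+\max\{d,\,d(u)\chi_V\}.$$
We have $p\ge P(x)$ with equality off $Y$, so $D(p)\le x$ off $Y$. We also have $p\ge P(y)+d(u)\chi_V$ with equality on $Y\cup\{u\}$, so $D(p)\le y$ there. In particular $D(p)(u)<x(u)$. Since the totals agree, some $v\in Y$ satisfies $x(v)<D(p)(v)\le y(v)$. From $d(v)<d(u)$ we get $P_u(x)>P_v(x)$ or $P_v(y)>P_u(y)$. Both transfers are feasible in the box, so (E1) holds.

Every nonempty compact convex set $C\subseteq B$ contains an $x$ with $\langle P(x),y-x\rangle\ge0$ for all $y\in C$ [8]. This gives (E2).

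A point at which $P$ is constant is stable. Replacing $P$ by $P-p$ therefore makes $D(p)$ stable, provided $D(p)\in B$. No symmetry of cross effects is assumed.

## 3. Theorems on Stable Points

All our comparisons rest on the following restatement of (E1).

**Lemma 3.1:** Let $x$ be stable in $[a,b]$ and $y$ stable in $[a',b']$. Suppose that $x(u)>y(u)$, $x(u)>a(u)$ and $y(u)<b'(u)$. Then some $v$ with $x(v)<y(v)$ satisfies $x(v)=b(v)$ or $y(v)=a'(v)$.

*Proof.* Take $v$ from (E1). If $u\to_xv$, stability forces $x(v)=b(v)$. If $v\to_yu$, it forces $y(v)=a'(v)$. □

Taking the two boxes equal shows that each box has at most one stable point. For $c\in B$ and $W\subseteq V$, let $s(W,c)$ be the stable point when the coordinates off $W$ are fixed at $c$ and the others are free. Our goal is $x^*=s(V,c)$, which does not depend on $c$.

**Lemma 3.2:** If $c,c'\in B$ and $c\le c'$ off $W$, then $s(W,c)\ge s(W,c')$ on $W$.

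*Proof.* Otherwise apply Lemma 3.1 to $x=s(W,c')$ and $y=s(W,c)$. The resulting $v$ lies in $W$, where there are no bounds. □

For $x\in B$ and $u\ne v$, fix the coordinates off $\{u,v\}$ at $x$ and impose the lower bound $x(v)$ on coordinate $v$. The stable point has the form $x+\lambda(\chi_v-\chi_u)$. We denote this step length by $\lambda_x(u,v)$. Uniqueness of stable points and feasibility give, respectively,
$$\lambda_x(u,v)=\max\{0,\ s(\{u,v\},x)(v)-x(v)\},\tag{1}$$
$$\lambda_x(u,v)\le\sigma_x(X)\qquad(v\in X,\ u\notin X).\tag{2}$$

**Lemma 3.3:** In Examples 2.1 and 2.2, let $x$ be $\mu$-interior with $\mu>0$, and let $M\subseteq V$. With $|M|$ evaluations of $f$ or of single entries of $P$, we can order $M$ so that $\lambda_x(u,v)\le\mu$ whenever $u$ precedes $v$. In Example 2.2 we get $\lambda_x(u,v)=0$, for any $x\in B$.

*Proof.* In Example 2.2, sort by increasing $P_v(x)$.

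In Example 2.1, fix $k\in M$, put $x_v=x+\mu(\chi_v-\chi_k)\in B$, and sort by increasing $f(x_v)$. Let $u$ precede $v$. Since $x_v=x_u+\mu(\chi_v-\chi_u)$ and $f(x_u)\le f(x_v)$, strict convexity gives
$$s(\{u,v\},x_u)(v)\le x_v(v)\le x(v)+\mu .$$
As $x_u\le x$ off $\{u,v\}$, Lemma 3.2 and (1) complete the proof. □

The next result is the block proximity theorem.

**Theorem 3.4:** Let $x\in B$, let $W$ be partitioned into $S$ and $T$, and put
$$y=s(W,x),\qquad \Lambda=\sum_{u\in S,\ v\in T}\lambda_x(u,v).$$
Let $y'$ agree with $s(S,x)$ on $S$ and with $s(T,x)$ on $T$. Then
$$\sum_{u\in S}(y'(u)-y(u))^+\le\Lambda,\qquad\sum_{v\in T}(y(v)-y'(v))^+\le\Lambda,\tag{3}$$
$$\sum_{v\in W}|y'(v)-y(v)|\le2\,(x(T)-y(T))+4\Lambda.\tag{4}$$

*Proof.* All boxes below fix the coordinates off $W$ at $x$. Let $w$ be stable under the bounds $w\ge x$ on $T$.

**Claim 1:** $w\le y$ on $S$.

[Proof of Claim 1] If $w(u)>y(u)$ for some $u\in S$, Lemma 3.1 gives a coordinate in $W$ at which $w$ meets an upper bound or $y$ meets a lower bound. There are no such bounds. [End of Claim 1]

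**Claim 2:** $w(T)-x(T)\le\Lambda$.

[Proof of Claim 2] Fix $v\in T$. Let $g$ be stable under the conditions $g\le x$ on $S$ and $g=x$ on $T\setminus\{v\}$. Then $g(v)\ge x(v)$.

If $w(v)>g(v)$, Lemma 3.1 gives $v'\in W$ with $w(v')<g(v')$ at which $g$ meets a lower bound. Thus $v'\in T\setminus\{v\}$, where $g=x\le w$, a contradiction. Hence $w(v)\le g(v)$.

For $u\in S$, let $x'=x+\lambda_x(u,v)(\chi_v-\chi_u)$. If $x'(u)>g(u)$, apply Lemma 3.1 to $x'$ and $g$. Only at $v$ can $x'$ be smaller than $g$, and there $x'$ has no upper bound and $g$ no lower bound. Hence $x(u)-g(u)\le\lambda_x(u,v)$. It follows that
$$w(v)-x(v)\le g(v)-x(v)=x(S)-g(S)\le\sum_{u\in S}\lambda_x(u,v).$$
Now sum over $v\in T$. [End of Claim 2]

We have $w=s(S,w)$, so $y'\ge w$ on $S$ by Lemma 3.2. The claims give
$$\sum_{u\in S}(y'(u)-y(u))^+\le y'(S)-w(S)=w(T)-x(T)\le\Lambda.$$
Replacing $B$ by $-B$ and reversing all transfers preserves (E1) and (E2) and interchanges the roles of $S$ and $T$. This gives the second half of (3). Finally,
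$$y(S)-y'(S)=y'(T)-y(T)=x(T)-y(T),$$
which with (3) implies (4). □

For $W=V$ and $S=\{u\}$, inequality (3) gives $x(u)-x^*(u)\le\sum_{v\ne u}\lambda_x(u,v)$. This is the real-variable counterpart of the proximity theorem of [14].

## 4. Scaling Algorithms

Fix a starting point $x_0\in B$. A scaling phase receives $\hat x$ and $R$ with $\|\hat x-x^*\|_1\le R$, and halves $R$.

### 4.1 A Scaling Phase

Fix a class of *admissible* points of $B$ that contains $x_0$. A *splitter with error $K$* receives a set $W$ with $|W|\ge2$, an admissible point $c$, and a target $z$ satisfying
$$z=c\text{ off }W,\qquad z(W)=c(W),\qquad\|z-s(W,c)\|_1\le10R.$$
It returns an admissible $x$ that equals $c$ off $W$, and a partition $(S,T)$ of $W$ with $|S|=\lfloor|W|/2\rfloor$, such that
$$x(T)\le z(T)+nK,\qquad\lambda_x(u,v)\le K\quad(u\in S,\ v\in T).\tag{5}$$

Let $\Omega=\{a\mid\|a-\hat x\|_1\le2R\}$. We use the multiplicative weights method on the $2n$ vertices of $\Omega$ [2, Theorem 2.2]. It chooses $a_t\in\Omega$ before seeing $g_t\in[-1,1]^V$, and guarantees
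$$\frac1\tau\sum_{t=1}^\tau\langle g_t,a_t-y\rangle\le2R\sqrt{\frac{2\ln(2n)}{\tau}}\qquad(y\in\Omega).\tag{6}$$
Put $\ell=\lceil\log_2n\rceil$ and $\tau=\lceil2(800\ell)^2\ln(2n)\rceil$.

The algorithm keeps a partition of $V$ into blocks. Each block $W$ has its own admissible point $c_W$.

**Algorithm** RECURSIVE_SPLIT

**S0:** Start with the single block $V$ and $c_V=x_0$. Perform S1 and S2 $\ell$ times.

**S1:** Restart multiplicative weights. For $t=1,\dots,\tau$, obtain $a_t$ and do the following for each block $W$ with $|W|\ge2$.

- Let $z$ equal $a_t$ on $W$ and $c_W$ elsewhere. Change one coordinate in $W$ so that $z(W)=c_W(W)$.
- Call the splitter to obtain $(x,S,T)$.
- On $W$, put $g_t=\chi_T$ if $a_t(W)\ge c_W(W)$, and $g_t=-\chi_S$ otherwise.

On singleton blocks put $g_t=0$.

**S2:** Choose $t$ uniformly from $\{1,\dots,\tau\}$. Replace each nonsingleton block by the sets $S,T$ obtained for it in round $t$, with $c_S=c_T=x$.

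**S3:** Output the vector whose $v$-th coordinate is $c_{\{v\}}(v)$. □

**Lemma 4.1:** If $\|\hat x-x^*\|_1\le R$ and $K\le R/(400\ell n^2)$, the output lies within $\ell_1$-distance $R/10$ of $x^*$ with probability at least $9/10$.

*Proof.* After $k$ executions of S2, let $y^k$ agree with $s(W,c_W)$ on each block $W$. Then $y^0=x^*$, and $y^\ell$ is the output.

Suppose that $y=y^k\in\Omega$, and consider a block $W$ in round $t$. Since $y(W)=c_W(W)$, we have
$$\|z-s(W,c_W)\|_1\le2\|a_t-y\|_1\le8R,$$
so the splitter applies. If $a_t(W)\ge c_W(W)$, then $z\le a_t$ on $W$. Otherwise $z\ge a_t$ on $W$, and we use $(z-y)(T)=-(z-y)(S)$. In both cases
$$(z-y)(T)\le\sum_{v\in W}g_t(v)\,(a_t(v)-y(v)).$$
By (4) and (5), choosing round $t$ in S2 results in
$$\|y^{k+1}-y^k\|_1\le2\langle g_t,a_t-y\rangle+2n^2K.$$
By (6), the average of the right side over $t$ is at most $R/(100\ell)$.

Put $d_k=\|y^{k+1}-y^k\|_1$ if $d_0+\dots+d_{k-1}\le R$, and $d_k=0$ otherwise. In the first case $y^k\in\Omega$. Hence $\mathbf E\sum_kd_k\le R/100$. By Markov's inequality, $\sum_kd_k\le R/10$ with probability at least $9/10$. On this event no term was truncated, so $\|y^\ell-x^*\|_1\le R/10$. □

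**Algorithm** SCALING_SPLIT

**S0:** Given $L\ge\|x_0-x^*\|_1$ and an integer $J\ge1$, put $\hat x=x_0$ and $R=L$. Perform S1 and S2 $J$ times, and output $\hat x$.

**S1:** Make $O(\log(2J))$ independent runs of RECURSIVE_SPLIT.

**S2:** If some output is within $R/5$ of more than half of the outputs, make it the new $\hat x$. Put $R:=R/2$. □

If more than half of the runs end within $R/10$ of $x^*$, then S2 selects a point within $3R/10$ of $x^*$. Suppose each run succeeds with probability at least $4/5$. Hoeffding's inequality [9] and a union bound then give, with probability at least $2/3$,
$$\|\hat x-x^*\|_1\le2^{-J}L.\tag{7}$$
Splitting preserves block totals, so $\hat x(V)=\rho(V)$.

### 4.2 Systems without Constraints

**Theorem 4.2:** Let a gross substitutes system have a continuous inverse $P$ on its whole hyperplane. Given $p$, a point $x_0$ of the hyperplane, and $L\ge\|x_0-D(p)\|_1$, a randomized algorithm finds $D(p)$ within $\ell_1$-distance $2^{-J}L$ with probability at least $2/3$. It evaluates $O(nJ\log(2J)\log^4n)$ entries of $P$, in $O(J\log^4n)$ parallel rounds.

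*Proof.* Replace $P$ by $P-p$. Let the splitter return $x=z$ and divide $W$ at the median of the values $P_v(z)$. By Lemma 3.3 its error is zero.

Only finitely many targets can occur in the algorithm. For the analysis, take the box defining $B$ large enough to contain these targets, $x_0$ and $D(p)$, and let every point of $B$ be admissible. Each of the $\ell\tau$ rounds of a run evaluates at most $n$ entries. Different blocks, and the runs of one phase, proceed in parallel. □

A nonsingular matrix is an *M-matrix* if its off-diagonal entries are nonpositive and its inverse is nonnegative.

**Corollary 4.3:** Let $A\in\mathbf R^{n\times n}$ be the inverse of an M-matrix, and put $\|x\|_A=\sum_{i,j}A_{ij}|x_j|$. Given $A$, $b$ and $L\ge\|A^{-1}b\|_A$, we can find $x$ with $\|x-A^{-1}b\|_A\le2^{-J}L$, with probability at least $2/3$, in $O(n^2J\log(2J)\log^3n)$ arithmetic operations.

*Proof.* The vectors $u=A\mathbf 1$ and $w=A^{\mathrm T}\mathbf 1$ are positive and have equal sums. The matrix $G=\operatorname{diag}(w)A^{-1}\operatorname{diag}(u)$ has row sums $w$ and column sums $u$. Therefore
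$$D(p)=\begin{pmatrix}\mathbf 1^{\mathrm T}w&-u^{\mathrm T}\\-w&G\end{pmatrix}p$$
is a gross substitutes system. Its inverse is
$$P(y_0,y)=\bigl(0,\ \operatorname{diag}(u)^{-1}A\operatorname{diag}(w)^{-1}y\bigr).$$
For $p=(0,\operatorname{diag}(u)^{-1}b)$, the last $n$ coordinates of $D(p)$ form $\operatorname{diag}(w)A^{-1}b$, and $\|D(p)\|_1\le2L$. Apply Theorem 4.2 from the origin, with $J+1$ phases.

Each block $W$ inherits the entries of $P(c_W)$ on $W$ from its parent, so a round costs $O(|W|^2)$ operations for this block. These costs sum to $O(n^2)$ over the recursion tree. A run therefore takes $O(\tau n^2)$ operations. □

### 4.3 Unknown Domains

Now $B$ is available only through membership tests. We are given an $r$-interior point $x_0$ with $r>0$, a bound $L$ on the $\ell_1$-diameter of $B$, and $0<\varepsilon\le1/2$. For a sufficiently large integer constant $C$, put
$$J=\left\lceil\log_2\frac{L}{\varepsilon r}\right\rceil,\quad q=C(n+J)^5,\quad\theta=\frac Rq,\quad\mu=\min\left\{r,\frac\theta q\right\},\quad K=14n^2\theta .$$
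This $K$ satisfies the hypothesis of Lemma 4.1. The admissible points are the $\mu$-interior points.

On its way to the target, the splitter may meet many constraints. The next lemma identifies a constraint at a cost proportional to its smaller side.

For $M\subseteq V$ with $|M|\ge2$, fix $k\in M$ and put $\xi=\sum_{v\in M}(\chi_v-\chi_k)$. Then $1\le|\xi(X)|<n$ if $X$ splits $M$, and $\xi(X)=0$ otherwise.

**Lemma 4.4:** Given $h>0$ and $y\in B$ whose margin on $M$ lies in $[h,12nh]$, we can find, with probability at least $1-n/q$, a set $Y=X\cap M$ such that $X$ splits $M$ and $\sigma_y(X)\le14n^2h$. On success this takes $O(\min\{|Y|,|M\setminus Y|\}\log^2q)$ membership tests.

*Proof.* One of the points $y\pm13nh\xi$ is outside $B$. Add the terms of $\xi$ one at a time, and use binary search to find a feasible partial sum whose successor is infeasible. The last term identifies $u,v\in M$ such that some set containing $v$ but not $u$ has slack at most $13n^2h$ at $y$.

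Let $M'=M\setminus\{u,v\}$. For $\eta\in\mathbf R_+^{M'}$ with $\eta(M')\le h$, the point $y+\eta-\eta(M')\chi_u$ is in $B$. The longest feasible step from it along $\chi_v-\chi_u$ is
$$\kappa(\eta)=\min_{A\subseteq M'}\{\varphi(A)-\eta(A)\},\qquad\varphi(A)=\min\{\sigma_y(X)\mid X\cap M=A\cup\{v\}\}.$$
This length lies in $[0,13n^2h]$.

Put $\gamma=h/(2nq)$, and draw the coordinates of $\eta$ independently and uniformly from $\{\gamma,2\gamma,\dots,q\gamma\}$. For $i\in M'$, compare the minimum over sets containing $i$ with the minimum over the other sets. Given the remaining coordinates, these minima differ by less than $\gamma/2$ for at most one value of $\eta(i)$. Hence, with probability at least $1-n/q$, one set $A^*$ is better than every other by at least $\gamma/2$. With $\beta=\gamma/(2n)$, we then have
$$\kappa(\eta+\beta\chi_Z)=\kappa(\eta)-\beta\,|Z\cap A^*|\qquad(Z\subseteq M').$$
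Computing both lengths within $\beta/5$ determines $|Z\cap A^*|$, and takes $O(\log q)$ tests.

Bisect $M'$ recursively, stopping at pieces that are contained in $A^*$ or disjoint from it. This finds $Y=A^*\cup\{v\}$. At each depth, at most $\min\{|Y|,|M\setminus Y|\}$ pieces are bisected. Finally, $\varphi(A^*)\le\kappa(\eta)+h\le14n^2h$. □

**Lemma 4.5:** Let $x$ be admissible. Suppose that $z=x$ off $M$, $z(M)=x(M)$, $\sigma_z\ge-20R$ and $\|z-x\|_1=O(n^2L)$. With the probability and cost of Lemma 4.4, we can do one of the following.

(i) Conclude, after two tests, that $z$ is admissible.

(ii) Find an admissible $x'$ that equals $x$ off $M$, and a set $Y=X\cap M$, where $X$ splits $M$, $\sigma_{x'}(X)\le K$ and $\sigma_z(X)\le K$.

*Proof.* Put $x_t=x+t(z-x)$. Call $t$ *good* if both points $x_t\pm t\theta\xi$ are in $B$. In that case $x_t\in B$ has margin at least $t\theta$ on $M$, and the slacks of sets that do not split $M$ are unchanged. If $t=1$ is good, (i) holds. Assume that it is not.

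Write $t=s/(1+s)$. Goodness means that
$$\sigma_x(X)+s\,(\sigma_z(X)-\theta|\xi(X)|)\ge0$$
for all $X$ splitting $M$. The good values of $s$ form an interval starting at zero, and this interval contains $s_0=\mu/(21R)$. Put $s_1=\max\{1,\|z-x\|_1/\theta\}$.

*Case 1: $s_1$ is good.* Take $s=s_1$. Some $X$ splitting $M$ has $\sigma_z(X)<n\theta$. Since $t\ge1/2$, we get $\sigma_{x_t}(X)\le(n+1)\theta\le12nt\theta$.

*Case 2: $s_1$ is not good.* Binary search among the numbers $s_0(1+1/q)^i$ finds a good $s$ for which $s(1+1/q)$ is not good. As $\log(s_1/s_0)=O(J+\log q)$, this takes $O(\log q)$ tests. For a set $X$ witnessing the failure,
$$\sigma_x(X)+s\sigma_z(X)\le2sn\theta+20Rs/q\le12ns\theta.$$

In both cases the margin of $y=x_t$ on $M$ lies in $[h,12nh]$, where $h=t\theta$. Apply Lemma 4.4. Its set $X$ satisfies
$$(1-t)\sigma_x(X)+t\sigma_z(X)=\sigma_y(X)\le tK,$$
and hence $\sigma_z(X)\le K$.

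If $h\ge\mu$, take $x'=y$. Otherwise $t<1/q$, and
$$\sigma_x(X)\le\frac{t(K+20R)}{1-t}\le42\theta\le K,$$
so we take $x'=x$. □

**Algorithm** DOMAIN_SPLIT$(W,c,z)$

**S0:** Put $x=c$, $M=W$ and $S=T=\emptyset$.

**S1:** If $|M|=1$, go to S4. Apply Lemma 4.5. In case (i), put $x=z$ and go to S4. In case (ii), put $x=x'$.

**S2:** If $|T|+|Y|\le\lceil|W|/2\rceil$, move $Y$ from $M$ to $T$. Otherwise move $M\setminus Y$ from $M$ to $S$.

**S3:** Set $z=x$ off the new $M$. Change one coordinate of $z$ in $M$ so that $z(M)=x(M)$. Go to S1.

**S4:** Order $M$ by Lemma 3.3. Add an initial segment to $S$ so that $|S|=\lfloor|W|/2\rfloor$, and add the rest to $T$. □

**Lemma 4.6:** If all calls of Lemma 4.4 succeed, DOMAIN_SPLIT is a splitter with error $K$ and uses $O(|W|\log^2q)$ queries.

*Proof.* Consider one iteration. Let $M$ and $M'$ be the old and new middle sets, and $z$ and $z'$ the old and new targets. The discrepancy
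$$e=z(Y)-x'(Y)=\sigma_{x'}(X)-\sigma_z(X)$$
lies in $[-K,K+20R]$.

Call a set $Z$ *compatible* if it contains the removed part when that part goes to $T$, and avoids the removed part when it goes to $S$. For such a set, $z'(Z)-z(Z)$ is $0$ or $-e$. Thus
$$z'(Z)\le z(Z)+K.\tag{8}$$

*The hypotheses of Lemma 4.5 persist.* For any $A\subseteq V$, submodularity gives
$$\sigma_{z'}(A)\ge\sigma_{z'}(A\cap X)+\sigma_{z'}(A\cup X)-\sigma_{z'}(X).$$
Since $X$ does not split $M'$, we have $\sigma_{z'}(X)=\sigma_{x'}(X)\le K$. One of $A\cap X$ and $A\cup X$ does not split $M'$, and so has nonnegative slack. The other is compatible. By (8), the minimum slack of the target falls by at most $2K$ per iteration. It starts at $-10R$ or above, and $2nK\le10R$. The bound on $e$ also keeps $\|z-x\|_1=O(n^2L)$.

*The output satisfies (5).* Step S2 keeps $|S|\le\lfloor|W|/2\rfloor$ and $|T|\le\lceil|W|/2\rceil$, so S4 is possible. The final $T$ is compatible in every iteration, and the final target equals $x$. Hence (8) gives the first inequality in (5).

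Let $u\in S$ and $v\in T$. If both remain in $M$ until S4, then $\lambda_x(u,v)\le\mu\le K$. Otherwise consider the first iteration that removes one of them. Its set $X$ contains $v$ but not $u$. It splits no later middle set, so its slack stays at most $K$. Now (2) applies.

*Cost.* Each iteration removes at least $\min\{|Y|,|M\setminus Y|\}$ elements. Charge its tests to them. □

**Theorem 4.7:** Let $f$ be M-convex and continuous on its effective domain $B$, a bounded base polyhedron. Given an $r$-interior point with $r>0$, a bound $L$ on the $\ell_1$-diameter of $B$, and $0<\varepsilon\le1/2$, put $J=\lceil\log_2(L/(\varepsilon r))\rceil$. A randomized algorithm uses
$$O\bigl(nJ\log^7(n+J)\bigr)$$
evaluations of $f$ and, with probability at least $2/3$, returns $x\in B$ such that
$$\|x-x^*\|_1\le\varepsilon L,\qquad f(x)-\min_Bf\le\varepsilon\,(\max_Bf-\min_Bf).$$
Here $x^*$ is the minimizer of least Euclidean norm. The same query and distance bounds hold for the stable point in Example 2.2, counting entries of $P$.

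*Proof.* First consider Examples 2.1 and 2.2. Use DOMAIN_SPLIT in SCALING_SPLIT. Cut off any call that exceeds the budget of Lemma 4.6 or cannot proceed, and let that run return $\hat x$.

A run invokes Lemma 4.4 at most $n\ell\tau$ times. Couple it with a run in which each failed invocation is replaced by a successful one. While the splitter's hypotheses hold, the two differ with probability at most $n^2\ell\tau/q\le1/10$. By Lemma 4.1, a run succeeds with probability at least $4/5$. Thus (7) gives $\|\hat x-x^*\|_1\le\varepsilon r$ with probability at least $2/3$. The number of queries is
$$O\bigl(J\log(2J)\cdot\ell\tau\cdot n\log^2q\bigr).$$

If $f$ is not strictly convex, break ties between function values by Euclidean norm. The function $f+\delta\|\cdot\|_2^2$ is strictly convex, and it satisfies (M-EXC) because the added term is separable convex. Only finitely many points can be queried over all random choices. So for all small $\delta>0$, the algorithm behaves exactly as it would on this function. Its minimizer tends to $x^*$ as $\delta\to0$, and the bound on $\hat x$ passes to the limit.

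Finally, output $x=(1-\varepsilon)\hat x+\varepsilon x_0$. Then
$$x=(1-\varepsilon)x^*+\varepsilon x',\qquad x'=x_0+\frac{1-\varepsilon}{\varepsilon}(\hat x-x^*).$$
Since $x'(V)=\rho(V)$ and $\|x'-x_0\|_1\le r$, the point $x'$ lies in $B$. Feasibility and both error bounds follow by convexity. □

## 5. Lower Bounds

The following bounds hold even when $f$ is linear on its domain.

**Theorem 5.1:** Consider randomized algorithms that make at most $Q$ evaluations and return, with probability at least $2/3$, a feasible point satisfying the function value guarantee of Theorem 4.7.

(i) For $r=1$ and $L=6n$, we must have $Q\ge(n-1)\log_2(1/(9\varepsilon))-1$.

(ii) If the starting point is only required to be feasible, we must have $Q\ge\frac23n(n-1)-1$, already for $\varepsilon=1/2$.

*Proof.* It suffices to consider a deterministic algorithm on a random instance.

(i) Let $V=\{0,1,\dots,m\}$ with $m=n-1$, and draw $a$ uniformly from $[1,2]^m$. Put $f(x)=x(0)$ on
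$$B_a=\{x\mid x(V)=0,\ -1\le x(i)\le a_i\ (1\le i\le m)\}.$$
The origin is $1$-interior. Each query has only two possible answers, so there are at most $2^Q$ outputs. An output $x$ is correct only if $a_i\ge x(i)$ for all $i\ge1$ and $\sum_i(a_i-x(i))\le3m\varepsilon$. These $a$ have volume at most $(3m\varepsilon)^m/m!\le(9\varepsilon)^m$. Hence $2^Q(9\varepsilon)^m\ge2/3$.

(ii) Draw an ordered pair $u\ne v$ uniformly. Put $f(x)=-x(v)$ on the segment from $0$ to $\chi_v-\chi_u$, and start at $0$. A nonzero point belongs to at most one of these $n(n-1)$ segments. The queries and the output therefore succeed on at most $Q+1$ instances. □

For the instances in (i), $J=O(\log(1/\varepsilon))$ when $\varepsilon\le1/n$. In this range Theorem 4.7 is asymptotically optimal up to the factor $\log^7(n+J)$.

## 6. Conclusion

In real variables, and given an interior point, M-convexity lowers the oracle complexity of convex minimization from nearly quadratic to nearly linear in $n$. The recursion uses only the ordinal conditions (E1) and (E2), which is why it also applies to gross substitutes systems without an objective function.

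We have not optimized the constants or the logarithmic factors, and we have not studied inexact evaluations or practical performance. Our theorems do not give a nearly linear algorithm for exact minimization in integer variables.
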